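# Output Feedback Based on an Infinite Bank of High-Gain Observers: Sharp Growth Limits for Integrator Chains Under White Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much nonlinear growth output feedback can tolerate under white measurement noise. The plant is a chain of $n\ge2$ integrators with an additive input, optional white process noise, and a matched unknown term that grows at most like $|x_j|^{p_j}$ in the $j$th state. Only $x_1$ is measured. All such plants can be stabilized, meaning that every moment of the state stays bounded from every initial state, if and only if $p_j<(2n+1)/(2j-1)$ for every $j$. One controller then serves the whole class. It applies a static feedback to a weighted sum of infinitely many high-gain observers, finitely many of which carry weight on any bounded time interval. For finite-dimensional controllers with locally bounded coefficients, the critical exponents are strictly smaller and equal $(n+1)/j$. Hence there are plants, such as $\ddot x=x^4+u$, that the bank stabilizes and no such controller does. Above the larger exponent, a known signed-power plant with process noise has a finite lifetime under every causal controller. For this plant started at rest, we find the order of the logarithm of the best mean lifetime as the measurement noise vanishes.

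## I. Introduction

Feedback laws are usually designed for the full state, and an observer is needed to run them from a measured output. For nonlinear systems in canonical form, high-gain observers (HGOs) do this with little knowledge of the nonlinearity. A fast observer and a saturated control recover the behavior of state feedback on compact sets [1], [2]. Measurement noise limits how fast the observer may be [3], which has motivated switched gains [4]. For bounded noise and a bounded highest derivative, optimal differentiators of arbitrary order are now available [5].

Another remedy is to run several observers and select one of them [6], [7], or to combine them. Esfandiari and Shakarami [8] combine HGOs that share a gain and differ in their initial conditions, with weights tuned by recursive least squares. They study boundedness from compact sets of initial states under small bounded noise. They also report, on the basis of simulations, that their bank has a larger region of attraction than a single HGO. Two basic questions lie behind this observation. Can a bank stabilize a noisy plant that no single observer can, however that observer is designed? And where does the ability of every controller end?

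We answer both for white noise, the usual idealization of wideband noise such as that simulated in [8]. White noise has no amplitude bound, so the growth of the nonlinearity at infinity matters.

Without noise, the role of growth is classical. Mazenc, Praly and Dayawansa [9] showed that powers of $x_n$ above $n/(n-1)$ defeat continuous dynamic output feedback, because the state can escape while the output stays bounded. The homogeneous designs of Andrieu, Praly and Astolfi [10] tolerate powers of $x_j$ below $n/(j-1)$. These two works are the closest to ours. Stochastic output feedback designs such as [11] place the noise in the dynamics and measure the output exactly. Derivative estimation in white noise is treated in [12], without feedback. Limits on all feedback laws are known for other uncertainties in discrete time [13], [14]. To our knowledge, the growth limits of the canonical form with unmeasured states under white measurement noise have not been determined.

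For the plants defined in Section II, the contributions are as follows:

- An explicit bank with geometrically increasing gains stabilizes every plant with $p_j<(2n+1)/(2j-1)$ for all $j$. It needs neither the growth constant, the noise intensities, nor a bound on the initial state. When tuned to the noise, it also has the steady-state accuracy order of a well-tuned single HGO (Theorem 1).
- This condition is necessary for stabilizing the class, even with arbitrary causal and randomized controllers (Theorem 2).
- For signed powers above the limit, with process noise and zero initial state, a single HGO already attains the best order of the logarithm of the mean lifetime as the measurement noise vanishes (Theorem 3).
- Finite-dimensional controllers with locally bounded coefficients stabilize the class if all $p_j<(n+1)/j$, and cannot if some $p_j>(n+1)/j$ (Theorem 4). The negative statement covers the bank of [8], whose members share one gain.

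Several tools are borrowed. The weights apply the soft thresholding of Donoho and Johnstone [15] to comparisons between bandwidths, in the spirit of Lepskii [16]. The feedback analysis uses homogeneous Lyapunov functions [10], [17]. The negative results combine the hidden escape of [9] with a blow-up estimate of Keller–Osserman type [18] and a two-point testing bound [19].

Section II states the problem, and Section III introduces the bank. Section IV analyzes the closed loop. Section V establishes the limits of arbitrary and of finite-dimensional controllers. Section VI gives examples, and Section VII concludes.

## II. System Description and Problem Formulation

Consider the system

$$
\begin{aligned}
dx&=\big(Ax+B(f(t,x)+u)\big)dt+\rho B\,dW_x,\\
dY&=Cx\,dt+\sigma\,dW_y,\qquad Y(0)=0,
\end{aligned}\tag{1}
$$

where $x\in\mathbb R^n$, $n\ge2$, $Ax=(x_2,\dots,x_n,0)^T$, $B=(0,\dots,0,1)^T$ and $Cx=x_1$. The standard Brownian motions $W_x,W_y$ are independent, $\sigma>0$, $\rho\ge0$, and $x(0)$ is deterministic. Formally, the measured output is $\dot Y=x_1+\sigma\dot W_y$.

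For nonnegative exponents $\mathbf p=(p_1,\dots,p_n)$, let $\mathcal F(\mathbf p)$ be the set of Borel functions $f$ that are locally Lipschitz in $x$, uniformly in $t$, and satisfy

$$
|f(t,x)|\le L\Big(1+\sum_{j=1}^n|x_j|^{p_j}\Big)\tag{2}
$$

for some $L$.

A *causal controller* makes $u(t)$ a progressively measurable functional of $Y|_{[0,t]}$ and of a random seed independent of the noises. The *lifetime* $\zeta$ is the supremum of the times $t$ such that $x$ is bounded and $u$ is integrable on $[0,t]$. After $\zeta$, the process $Y$ is continued with zero drift.

A *finite-dimensional controller* has the form

$$
d\xi=a(t,\xi)\,dt+b(t,\xi)\,dY,\qquad u=h(t,\xi),\tag{3}
$$

where $\xi$ has any finite dimension, $\xi(0)$ is fixed, and $a,b,h$ are Borel and bounded on bounded sets. Here $\zeta$ is the time at which $|x|+|\xi|$ becomes unbounded. Conventional, time-varying and adaptive-gain HGOs with such coefficients have this form. So does the controller of [8], with $y\,dt$ read as $dY$. The negative results below hold for every weak solution of the closed loop.

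A controller *stabilizes* (1) if, for every $x(0)$, we have $\zeta=\infty$ almost surely and

$$
\sup_{t\ge0}\mathbb E|x(t)|^m<\infty\quad\text{for all }m\ge1 .
$$

The problem is to find the exponents for which each kind of controller can stabilize all plants with $f\in\mathcal F(\mathbf p)$. The answers involve

$$
p_j^{\rm fin}=\frac{n+1}{j}\;<\;p_j^*=\frac{2n+1}{2j-1},\qquad j=1,\dots,n.
$$

Throughout, $|\cdot|$ is the Euclidean norm, $\mathbf e_j$ is the $j$th unit vector, and $[s]^p=|s|^p\operatorname{sign}s$. The positive constants $c$ and $M$ may change from line to line.

The drift of an Itô process $G$ is written $\mathcal LG$. If $G,G_1,G_2\ge0$ and $\mathcal LG\le G_2-G_1$, localization and Fatou's lemma give

$$
\mathbb E\,G(\tau)+\mathbb E\int_0^\tau G_1\,dt\le G(0)+\mathbb E\int_0^\tau G_2\,dt\tag{4}
$$

for bounded stopping times $\tau$. All terms are nonnegative, so countably many such inequalities may be added. Drift inequalities for infinite sums are used only in this sense.

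## III. Observation Structure

This section recalls the single HGO, defines the bank, and gives two estimates that hold for any input.

### A. High-Gain Observer

Let $s^n+\kappa_1s^{n-1}+\dots+\kappa_n$ be Hurwitz. Put $\kappa=(\kappa_1,\dots,\kappa_n)^T$ and $A_o=A-\kappa C$, and let $P_0>0$ solve $A_o^TP_0+P_0A_o=-I$. The HGO with parameter $\epsilon\in(0,1]$ is

$$
d\hat x=(A\hat x+Bu)\,dt+H(\epsilon)(dY-C\hat x\,dt),\qquad \hat x(0)=0,\tag{5}
$$

where $H(\epsilon)=(\kappa_1/\epsilon,\dots,\kappa_n/\epsilon^n)^T$. For bounded $f$, its steady-state error in $x_i$ is of order at most $\Delta_0\epsilon^{n-i}$, where

$$
\Delta_0=\epsilon+\rho\,\epsilon^{1/2}+\sigma\epsilon^{1/2-n}.
$$

The three terms come from $f$, the process noise and the measurement noise; see (10) below. A small $\epsilon$ is needed when $f$ is large, but it amplifies the measurement noise at all times.

### B. An Infinite Bank of High-Gain Observers

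Fix $\epsilon\in(0,1]$, $\Delta>0$ and $\delta\in(0,\tfrac12]$. Define

$$
w_i=i-\tfrac12+\delta,\qquad \epsilon_k=2^{-k}\epsilon,\qquad
\Theta_k=\Delta\operatorname{diag}\big(\epsilon^{n-i}2^{kw_i}\big)_{i=1}^n .\tag{6}
$$

For $k=0,1,2,\dots$, let $\hat x^k$ be the observer (5) with parameter $\epsilon_k$. The final estimate is

$$
\begin{gathered}
\hat x^o=\hat x^0+\sum_{k\ge0}\lambda_k(\hat x^{k+1}-\hat x^k),\\
\lambda_k=\max\{0,\,1-1/|D_k|\},\qquad D_k=\Theta_k^{-1}(\hat x^{k+1}-\hat x^k),
\end{gathered}\tag{7}
$$

with $\lambda_k=0$ when $D_k=0$. The map $D_k\mapsto\lambda_kD_k$ is Lipschitz.

When the sum is finite, $\hat x^o=\sum_k\beta_k\hat x^k$, where $\beta_0=1-\lambda_0$ and $\beta_k=\lambda_{k-1}-\lambda_k$. As in [8], these weights sum to one. A faster observer changes the estimate only if its disagreement with its slower neighbor exceeds a threshold.

Write $e^k=x-\hat x^k$, $e^o=x-\hat x^o$, $\eta^k=\Theta_k^{-1}e^k$ and $\eta_*=1/(1+2^n)$. Let $k^*(t)$ be the least nonnegative integer such that $|\eta^k(t)|\le\eta_*$ for all $k\ge k^*(t)$.

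**Lemma 1.** *If $k^*<\infty$, then $\lambda_k=0$ for $k\ge k^*$, and*

$$
|e^o_i|\le 4\Delta\epsilon^{n-i}2^{k^*w_i},\qquad i=1,\dots,n.
$$

*Proof:* We have $D_k=\eta^k-\operatorname{diag}(2^{w_i})\eta^{k+1}$ and $w_i\le n$. Hence $|D_k|\le1$ and $\lambda_k=0$ for $k\ge k^*$. Telescoping gives

$$
e^o=\Theta_{k^*}\eta^{k^*}+\sum_{k<k^*}(1-\lambda_k)\Theta_kD_k .
$$

Since $(1-\lambda_k)|D_k|\le1$, the $i$th component is at most $\Delta\epsilon^{n-i}\sum_{k\le k^*}2^{kw_i}$ in absolute value. The bound follows from $w_i\ge\frac12$. ∎

To control $k^*$, we use a Lyapunov function that is very flat at the origin and quadratic in $\eta^k$ at infinity. Fix $m>2w_{n+1}$ and an integer $q\ge2$ with $2q\delta>m+1$. Set

$$
\psi(s)=\frac{s^q}{(1+s)^{q-1}},\qquad \psi_k=\psi\big((\eta^k)^TP_0\eta^k\big),\qquad S_r=\sum_{k\ge0}2^{kr}\psi_k .
$$

If $k^*\ge1$, then $|\eta^{k^*-1}|>\eta_*$. Therefore

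$$
2^{k^*r}\le1+MS_r,\qquad r\in\{m,m+1\}.\tag{8}
$$

Let $\Gamma\ge1$ be an upper bound for $L$, $\rho$, $\Delta$ and $\Delta_0/\Delta$. In this section and the next, unless stated otherwise, constants are independent of $k$ and $x(0)$, and depend on $L,\rho,\sigma,\epsilon,\Delta$ only through $\Gamma$.

**Lemma 2.** *We have $S_m(0)<\infty$, and there are processes $\chi_k\ge0$ such that*

$$
\begin{gathered}
\epsilon_k\mathcal L\psi_k\le-c\psi_k+M\psi(\chi_k),\\
\sum_{k\ge0}2^{k(m+1)}\psi(\chi_k)\le M\big(1+|f|^{(m+1)/w_{n+1}}\big).
\end{gathered}\tag{9}
$$

*If $|x|$ is bounded by a constant up to a bounded stopping time $\tau$, then almost surely only finitely many $|\eta^k|$ reach $\eta_*$ on $[0,\tau]$.*

*Proof:* Since $|\eta^k(0)|\le|x(0)|\Delta^{-1}\epsilon^{1-n}2^{-k\delta}$ and $\psi(s)\le s^q$, the sum $S_m(0)$ converges.

Subtracting (5) from (1) and scaling gives

$$
d\eta^k=\epsilon_k^{-1}(A_o\eta^k+Bf_k)\,dt+\epsilon_k^{-1/2}(\rho_kB\,dW_x-\sigma_k\kappa\,dW_y),\tag{10}
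$$

where

$$
f_k=\frac{\epsilon}{\Delta}2^{-kw_{n+1}}f,\qquad
\rho_k=\frac{\rho\epsilon^{1/2}}{\Delta}2^{-k(n+\delta)},\qquad
\sigma_k=\frac{\sigma\epsilon^{1/2-n}}{\Delta}2^{-k\delta}.
$$

Let $\chi_k=f_k^2+\rho_k^2+\sigma_k^2$. Direct differentiation gives

$$
\psi'(s)=\frac{s^{q-1}(q+s)}{(1+s)^q},\qquad \psi''(s)=\frac{q(q-1)s^{q-2}}{(1+s)^{q+1}}.
$$

Thus $\psi$ is convex, $\psi\le s\psi'\le q\psi$ and $s\psi''\le q\psi'$. Also $\psi(s)\le\min\{s,s^q\}$, and $\psi(rs)\le r^q\psi(s)$ for $r\ge1$.

With $U=(\eta^k)^TP_0\eta^k$, Itô's formula and Young's inequality yield

$$
\epsilon_k\mathcal L\psi_k\le\psi'(U)\big(-\tfrac12|\eta^k|^2+M\chi_k\big)+MU\psi''(U)\chi_k
\le\psi'(U)(-2cU+M\chi_k).
$$

If $cU\ge M\chi_k$, the right side is at most $-c\psi(U)$. Otherwise it is at most $-c\psi(U)+M\chi_k\psi'(M\chi_k/c)$, and the last term is bounded by a multiple of $\psi(\chi_k)$. This proves the first inequality in (9).

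For the second, note that

$$
\psi(\chi_k)\le M\psi(4^{-k\delta})+M\psi(4^{-kw_{n+1}}f^2).
$$

The first terms have a finite weighted sum because $2q\delta>m+1$. For the others, let $k_0$ be the least nonnegative integer with $2^{k_0w_{n+1}}\ge|f|$. Use $\psi(s)\le s$ for $k\le k_0$ and $\psi(s)\le s^q$ for $k>k_0$. Since $2w_{n+1}<m+1<2qw_{n+1}$, both geometric sums are at most $M2^{k_0(m+1)}$, as required.

Finally, suppose that $x$, and hence $f$, is bounded up to $\tau\le T$. Apply (4) to $\psi_k$, stopped when $|\eta^k|\ge\eta_*$ first holds. By (9), this happens on $[0,\tau]$ with probability at most a constant times $(S_m(0)+T/\epsilon)2^{-km}$. The Borel–Cantelli lemma completes the proof. ∎

*Remark 1:* Doubling the gain multiplies the effect of white measurement noise on the estimate of $x_i$ by $2^{i-1/2}$. The thresholds in (6) grow slightly faster. This is the source of the half-integers in $p_j^*=(n+\frac12)/(j-\frac12)$.

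## IV. Robustness Analysis of the Bank in Feedback Control

For a vector $z$ whose components have positive weights $w_i$, write $r\diamond z=(r^{w_i}z_i)_i$ and $\|z\|=\max_i|z_i|^{1/w_i}$. Let $v$ be an input vector with its own positive weights. A vector field $F(z,v)$ is *homogeneous of degree one* if $F_i(r\diamond z,r\diamond v)=r^{w_i+1}F_i(z,v)$ for all $r>0$.

*Fact 1* (Rosier [17]): Suppose that $\dot z=F(z)$ is continuous, homogeneous and asymptotically stable at the origin, and let $m>2\max_iw_i$. Then there is a positive definite $C^2$ function $V$ with $V(r\diamond z)=r^mV(z)$ and $\nabla V\cdot F<0$ for $z\ne0$.

The next two lemmas are standard consequences of homogeneity (compare [10]). We prove them in the form needed here.

**Lemma 3.** *Let $F(z,v)$ be continuous and homogeneous of degree one, and let the origin of $\dot z=F(z,0)$ be asymptotically stable. Suppose that $z$ has drift $F(z,v)$, with noise $\rho\,dW_x$ in its last component. Then the function $V$ of Fact 1 satisfies*

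$$
c\|z\|^m\le V(z)\le M\|z\|^m,\qquad
\mathcal LV\le-c\|z\|^{m+1}+M(1+\|v\|^{m+1}).
$$

*Proof:* The first bounds follow from homogeneity. The function $\nabla V\cdot F$ is continuous and homogeneous of degree $m+1$. By compactness, it is at most $-c$ on $\{\|z\|=1,\ \|v\|\le c'\}$ for some $c,c'>0$. Hence it is at most $-c\|z\|^{m+1}$ when $\|v\|\le c'\|z\|$. Elsewhere, both it and $\|z\|^{m+1}$ are at most $M\|v\|^{m+1}$. The Itô correction is homogeneous of positive degree less than $m$, so Young's inequality absorbs it. ∎

**Lemma 4.** *Let $w_1>0$ and $w_{i+1}=w_i+1$. Define $\bar\mu_1=0$ and*

$$
\mu_i=\bar\mu_i+2,\qquad \bar\mu_{i+1}=\mu_i\frac{w_{i+1}}{w_i}(1+\mu_i+\bar\mu_i),
$$

$$
s_1=x_1,\qquad s_{i+1}=x_{i+1}+\mu_i[s_i]^{w_{i+1}/w_i}\ \ (i<n),\qquad g_0(x)=-\mu_n[s_n]^{w_{n+1}/w_n}.
$$

*Then $g_0$ is $C^1$, and $\dot x=Ax+Bg_0(x)$ is homogeneous of degree one and globally asymptotically stable.*

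*Proof:* All exponents exceed one, so $g_0$ is $C^1$. Homogeneity is immediate. With $s_{n+1}=0$,

$$
\dot s_i=s_{i+1}-\mu_i[s_i]^{w_{i+1}/w_i}+\phi_i,\qquad
\phi_1=0,\quad \phi_{i+1}=\mu_i\frac{w_{i+1}}{w_i}|s_i|^{1/w_i}\dot s_i .
$$

Induction gives $|\phi_i|\le\bar\mu_i\|s\|^{w_{i+1}}$. At any index attaining the maximum in $\|s\|>0$, we therefore have $\frac{d}{dt}|s_i|\le-\|s\|^{w_{i+1}}$. The upper right derivative of $\|s\|$ is then at most $-\|s\|^2/w_n$. Since $x\mapsto s$ is a homeomorphism fixing the origin, the claim follows. ∎

The output feedback is

$$
u=g(\hat x^o),\tag{11}
$$

where $g$ is any locally Lipschitz function that agrees outside a bounded set with $g_0$ for the weights (6). The feedback on the operating region can thus be designed separately. A solution of the closed loop is a family of continuous adapted processes $x,\hat x^0,\hat x^1,\dots$ that satisfy their equations, with finitely many nonzero $\lambda_k$ at each time.

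**Theorem 1.** *Suppose that $p_j<p_j^*$ for all $j$, and choose $\delta$ so small that $p_jw_j<w_{n+1}$ for all $j$. Take any $\epsilon\in(0,1]$ and $\Delta>0$. For every $f\in\mathcal F(\mathbf p)$, $\sigma>0$, $\rho\ge0$ and $x(0)$, the following hold.*

*(i) The closed loop (1), (7), (11) has a unique strong solution on $[0,\infty)$, and $\sup_t\mathbb E|x(t)|^m<\infty$ for all $m\ge1$. Almost surely, only finitely many $\lambda_k$ are ever nonzero on a bounded time interval.*

*(ii) For each $m\ge1$, the probability that some $\lambda_k$ with $k\ge N$ is nonzero somewhere on $[0,T]$ is at most $M_m(1+T)2^{-mN}$. The constant $M_m$ may depend on all the data, but not on $N$ or $T$.*

*(iii) With $M$ depending only on $n,\mathbf p,\delta,\kappa,g$ and $\Gamma$,*

$$
\limsup_{t\to\infty}\mathbb E|e^o_i(t)|^2\le M(\Delta\epsilon^{n-i})^2,\qquad i=1,\dots,n.
$$

*Proof:* We first derive a drift inequality, then construct the solution, and finally obtain the bounds. It suffices to consider $m>2w_{n+1}$.

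Apply Lemma 3 to $F(x,(e,v))=Ax+B(g_0(x-e)+v)$, where $e$ has the weights of $x$ and $v$ has weight $w_{n+1}$. Since $g-g_0$ is bounded,

$$
\mathcal LV\le-c\|x\|^{m+1}+M\big(1+\|e^o\|^{m+1}+|f|^{(m+1)/w_{n+1}}\big).
$$

Lemma 1 and (8) give $\|e^o\|^{m+1}\le M(1+S_{m+1})$. Since $\epsilon2^{km}=\epsilon_k2^{k(m+1)}$, Lemma 2 gives

$$
\mathcal L(\epsilon S_m)\le-cS_{m+1}+M\big(1+|f|^{(m+1)/w_{n+1}}\big).\tag{12}
$$

By (2) and the choice of $\delta$,

$$
|f|^{(m+1)/w_{n+1}}\le M(1+\|x\|^{m'})\quad\text{for some }m'<m+1.\tag{13}
$$

Put $\mathcal V=V(x)+\vartheta\epsilon S_m$. Choose $\vartheta$ large enough to absorb the term $MS_{m+1}$, and then absorb (13) by Young's inequality. For some $\omega>0$,

$$
\mathcal L\mathcal V\le-c\big(\|x\|^{m+1}+S_{m+1}\big)+M\le-\omega\mathcal V+M.\tag{14}
$$

The integrated form of (14) is valid up to any bounded stopping time before which $x$ is bounded. Indeed, (4) and (12) then show that $\mathbb E\int S_{m+1}\,dt$ is finite, so the cancellations are legitimate. The same holds with the factor $e^{\omega t}$.

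To construct the solution, keep only the terms $k<N$ in (7). This truncated loop is a finite-dimensional equation with additive noise and locally Lipschitz drift, so it has a unique maximal strong solution. Run the remaining observers with the resulting $u$ and $Y$. By (10), no observer can explode while $x$ is bounded. Define

$$
\tau_N=\inf\{t:\ \|x(t)\|\ge N\ \text{ or }\ |\eta^k(t)|\ge\eta_*\text{ for some }k\ge N\}.
$$

By Lemma 2, a finite infimum is attained, and $\tau_N>0$ for large $N$. Before $\tau_N$ the omitted weights vanish. The truncated solution therefore solves the full loop and every longer truncation there. Consequently the truncated solutions are consistent, and $\tau_N$ is nondecreasing.

From (14),

$$
\mathbb E\,\mathcal V(\tau_N\wedge T)\le\mathcal V(0)+MT.\tag{15}
$$

On $\{\tau_N\le T\}$ we have $\mathcal V(\tau_N)\ge c\min\{N^m,\epsilon2^{mN}\}$. Hence $\tau_N\to\infty$ almost surely. This gives a global solution that uses finitely many weights on bounded intervals. Its input is a causal functional of $Y$, being the limit of the truncated controllers.

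For any other solution, Lemma 2 shows, after localizing $x$, that its own times $\tau_N$ also increase to infinity. Up to each of them it solves the truncated loop. This proves uniqueness.

Applying (14) with the factor $e^{\omega t}$ and using Fatou's lemma gives

$$
\mathbb E\,\mathcal V(t)\le e^{-\omega t}\mathcal V(0)+M.\tag{16}
$$

Since $m$ is arbitrary, (i) follows. For (ii), repeat (15) with the first time at which $|\eta^k|\ge\eta_*$ for some $k\ge N$, removing the localization by Fatou's lemma. At that time $\mathcal V\ge c\epsilon2^{mN}$, and before it all $\lambda_k$ with $k\ge N$ vanish.

For (iii), combine (12), (13) and $S_{m+1}\ge S_m$ to obtain

$$
\mathbb ES_m(t)\le e^{-ct/\epsilon}S_m(0)+\frac M\epsilon\int_0^te^{-c(t-s)/\epsilon}\big(1+\mathbb E\|x(s)\|^{m+1}\big)ds .
$$

Inequality (16), with $m+1$ in place of $m$, now gives $\limsup_t\mathbb ES_m(t)\le M$. By (8), $\limsup_t\mathbb E\,2^{k^*m}\le M$. Since $2w_i<m$, Lemma 1 yields (iii). ∎

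*Remark 2:* Take $\Delta=\Delta_0$ and let $\sigma\to0$. For fixed $\rho>0$, the choice $\epsilon=\sigma^{1/n}$ gives a root-mean-square error $O(\sigma^{(n-i+1/2)/n})$ in $x_i$. This is the order of the stationary Kalman–Bucy error for $f=0$. For $\rho=0$, the choice $\epsilon=\sigma^{2/(2n+1)}$ gives $O(\sigma^{2(n+1-i)/(2n+1)})$, the classical rate for tracking derivatives [12]. In both cases $\Gamma$ stays bounded, so global stability costs nothing in the order of accuracy. By (ii), the first $N+1$ observers reproduce the entire trajectory on $[0,T]$ except with probability at most $M_m(1+T)2^{-mN}$.

## V. Limits of Causal and Finite-Dimensional Controllers

Both limits come from the trace that an escape leaves in the output. A controller of the form (3) can miss an escape whose trace is integrable. Every controller can miss one whose trace is square integrable.

Fix $j\in\{1,\dots,n\}$ and $p>1$, and put

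$$
\ell=n-j+1,\qquad \alpha=\frac{\ell}{p-1},\qquad \varrho_r=1+r(j-1-\alpha)\quad(r=1,2).
$$

Then $\varrho_1$ has the sign of $p-p_j^{\rm fin}$, and $\varrho_2$ has the sign of $p-p_j^*$.

**Lemma 5.** *Let $c_0>0$ and $R,b_0\ge0$, with $R+b_0>0$. Let $z\in C^1([0,\tau);\mathbb R^n)$ satisfy $z(0)=R\mathbf e_j$, $\dot z_i=z_{i+1}$ for $i<n$, and*

$$
\dot z_n\ge c_0z_j^p+b_0\quad\text{whenever }z_j\ge R.
$$

*Then all $z_i$ are nonnegative and nondecreasing. With $M$ depending only on $n,j,p,c_0$:*

*(i) $\tau\le\tau_*:=M\min\{R^{-1/\alpha},\,b_0^{-1/(\ell+\alpha)}\}$.*

*(ii) If $\varrho_r>0$, then $\int_0^\tau z_1^r\,dt\le M\tau^{\varrho_r}$.*

*(iii) If $\varrho_2=0$, $\tau\le1$ and $|z|\le Z$ with $Z\ge2$, then $\int_0^\tau z_1^2\,dt\le M\log Z$.*

*Proof:* We have $\dot z_n(0)>0$. As long as $\dot z_n>0$, all components increase, so $z_j\ge R$ and $\dot z_n\ge c_0R^p+b_0>0$. By continuity this persists on $[0,\tau)$.

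Since $z_j^{(\ell)}=\dot z_n$, Taylor's formula gives

$$
z_j(t+s)\ge z_j(t)+c_0z_j(t)^ps^\ell/\ell! .
$$

Thus $z_j$ doubles within time $Mz_j(t)^{-1/\alpha}$. Summing over successive doublings shows that $\tau-t\le Mz_j(t)^{-1/\alpha}$, that is,

$$
z_j(t)\le M(\tau-t)^{-\alpha}.
$$

Comparing this at $t=\tau/2$ with $z_j(t)\ge R+b_0t^\ell/\ell!$ proves (i).

For $j\ge2$, we have $z_1(t)=\int_0^t\frac{(t-s)^{j-2}}{(j-2)!}z_j(s)\,ds$. In all cases, therefore,

$$
z_1(t)\le M\tau^{j-1-\alpha}G(t/\tau),\qquad
G(s)=\begin{cases}(1-s)^{-\alpha},&j=1,\\[2pt] \int_0^s(1-v)^{j-2-\alpha}dv,&j\ge2.\end{cases}\tag{17}
$$

Near $s=1$, the function $G$ is bounded, logarithmic, or $O((1-s)^{j-1-\alpha})$. Hence $G^r$ is integrable when $\varrho_r>0$, which proves (ii).

If $\varrho_2=0$, then (17) reads $z_1(t)\le M(\tau-t)^{-1/2}$. Continue $z$ beyond $\tau$ with $\dot z_n=c_0z_j^p$. While $|z|\le2Z$ we have $|\dot z|\le MZ^p$, so the continuation lasts at least $\tau_1=cZ^{1-p}$. The derivation of (17) applies to the continued function, with $\tau+\tau_1$ in place of $\tau$. Consequently $\int_0^\tau z_1^2\,dt\le M\log(1+1/\tau_1)$, which proves (iii). ∎

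### A. Arbitrary Causal Controllers

**Theorem 2.** *Let $f=L[x_j]^p$ with $L>0$, and apply any causal controller.*

*(i) If $p>p_j^*$ and $\rho>0$, there is $\pi>0$ such that $\mathbb P(\zeta>k)\le(1-\pi)^k$ for all integers $k\ge0$. In particular, $\zeta<\infty$ almost surely.*

*(ii) If $p=p_j^*$ and $\rho>0$, there is $m$ such that either $\mathbb P(\zeta\le1)>0$ or $\sup_{t\le1}\mathbb E|x(t)|^m=\infty$.*

*(iii) If $p\ge p_j^*$ and $\rho=0$, there are $R$ and $m$ such that the alternative in (ii) holds for at least one of the initial states $0$ and $R\mathbf e_j$.*

*The constants do not depend on the controller or, in (i) and (ii), on $x(0)$.*

*Proof:* We construct two trajectories with the same measurement and input that cannot both survive. We then bound the information that distinguishes them.

Let $\mathbb Q$ be a measure under which $W_x$ and $Y/\sigma$ are independent Brownian motions, independent of the seed. Compute $u$ from $Y$ and the seed. With this input, solve the state equation pathwise twice:

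- $x$ starts at $x^0$ and is driven by $W_x(t)$;
- $x'$ starts at $x^0+R\mathbf e_j$ and is driven by $W_x(t)+Kt$.

If $\rho>0$, take $R=0$ and $K>0$. If $\rho=0$, take $K=0$, $x^0=0$ and $R>0$.

For $s'\ge s$ we have $[s']^p-[s]^p\ge2^{1-p}(s'-s)^p$. While both solutions exist, $z=x'-x$ therefore satisfies Lemma 5 with $c_0=2^{1-p}L$ and $b_0=\rho K$. Choose $K$ or $R$ so large that $\tau_*<1$.

For $N,N'\ge2$, let $\theta$ be the first time at which

$$
\int_0^t|f(x)|\,ds\ge N\qquad\text{or}\qquad |x(t)|+\int_0^t|u|\,ds\ge N',
$$

capped by the lifetime of $x$. Define $\theta'$ in the same way for $x'$. On every path, $\tau:=\theta\wedge\theta'\le\tau_*<1$. Put

$$
\Lambda=\exp\Big(\frac1{\sigma^2}\int_0^{\theta\wedge1}x_1\,dY-\frac1{2\sigma^2}\int_0^{\theta\wedge1}x_1^2\,dt\Big),
$$

and define $\Lambda'$ from $x'$ and $\theta'$. The integrands are bounded, so

$$
d\mathbb P_1=\Lambda\,d\mathbb Q,\qquad d\mathbb P_2=e^{-KW_x(1)-K^2/2}\Lambda'\,d\mathbb Q
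$$

are probability measures.

By Girsanov's theorem, $\mathbb P_1$ gives the law of any closed-loop solution from $x^0$, stopped at $\theta\wedge1$. Indeed, removing the bounded drift of $Y$ from such a solution recovers $\mathbb Q$ up to that time, and $x$ is the same functional of $W_x$, $Y$ and the seed. Under $\mathbb P_2$, the process $W_x(t)+Kt$ is a Brownian motion. Hence $x'$ has the stopped closed-loop law from $x^0+R\mathbf e_j$ under $\mathbb P_2$.

On the events observable up to $\tau$, with $\sigma\,dW_y=dY-x_1\,dt$,

$$
\log\frac{d\mathbb P_1}{d\mathbb P_2}
=KW_x(\tau)+\frac{K^2\tau}{2}-\frac1\sigma\int_0^\tau z_1\,dW_y+\frac1{2\sigma^2}\int_0^\tau z_1^2\,dt .
$$

The martingale terms have zero mean under $\mathbb P_1$. Let $\mathcal D$ be the resulting relative entropy. If $p>p_j^*$, Lemma 5(ii) gives

$$
\mathcal D\le\mathcal D_*:=\tfrac12K^2\tau_*+M\sigma^{-2}\tau_*^{\varrho_2}.\tag{18}
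$$

Before $\tau$, every $z_i$ is at most $R+2N+\rho K$. Using Lemma 5(iii) when $p=p_j^*$, we obtain for all $p\ge p_j^*$ that

$$
\mathcal D\le M_0\log N,\tag{19}
$$

where $M_0$ is independent of $N$, $N'$, $x^0$ and the controller.

The event $\mathcal A=\{\theta\le\theta'\}$ is observable at time $\tau$. We have $\theta<1$ on $\mathcal A$ and $\theta'<1$ on its complement. The Bretagnolle–Huber inequality [19, Ch. 2] states that $\mathbb P_1(\mathcal A)+\mathbb P_2(\mathcal A^c)\ge\frac12e^{-\mathcal D}$. Thus

$$
\mathbb P_1(\theta<1)+\mathbb P_2(\theta'<1)\ge\tfrac12e^{-\mathcal D}.
$$

Let $\pi_N(x^0)$ be the closed-loop probability that either $\zeta\le1$, or $\zeta>1$ and $\int_0^1|f|\,dt\ge N$. Letting $N'\to\infty$ gives

$$
\pi_N(x^0)+\pi_N(x^0+R\mathbf e_j)\ge
\begin{cases}\frac12e^{-\mathcal D_*},&p>p_j^*,\\[2pt] \frac12N^{-M_0},&p\ge p_j^*.\end{cases}\tag{20}
$$

For (i), we have $R=0$. Letting $N\to\infty$ gives $\mathbb P(\zeta\le1)\ge\pi:=\frac14e^{-\mathcal D_*}$ for every controller and initial state. Conditional on the past up to an integer time $k<\zeta$, the future is again a closed-loop solution with a fixed initial state and a causal controller. Iteration proves (i).

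For (ii) and (iii), suppose that $\zeta>1$ almost surely from the initial states in (20). The second bound in (20) shows that, for at least one of them, $\mathbb E(\int_0^1|f|\,dt)^{M_0+1}=\infty$. Jensen's inequality then gives $\sup_{t\le1}\mathbb E|x_j(t)|^{p(M_0+1)}=\infty$. ∎

Since $[x_j]^{p_j}\in\mathcal F(\mathbf p)$ when $p_j\ge p_j^*$, Theorems 1 and 2 give an exact criterion.

**Corollary 1.** *Fix $\sigma>0$ and $\rho\ge0$. Every plant (1) with $f\in\mathcal F(\mathbf p)$ admits a stabilizing causal controller if and only if $p_j<p_j^*$ for all $j$. In that case one controller of the form (7), (11) stabilizes all of them.*

Above the limit, the remaining question is how long the loop can survive.

**Theorem 3.** *Let $f=L[x_j]^p$, with $L>0$, $p>p_j^*$ and $\rho>0$ fixed, and let $x(0)=0$. Put $\gamma=(2\ell+2\alpha-1)/n$. There are $c,M>0$ such that, for all sufficiently small $\sigma$,*

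$$
c\,\sigma^{-\gamma}\le\log\sup\mathbb E\zeta\le M\sigma^{-\gamma},
$$

*where the supremum is over all causal controllers. A single HGO with linear feedback achieves the lower bound.*

*Proof:* In the preceding proof, take $K=\sigma^{-(\ell+\alpha)/n}$. Then $\tau_*=M\sigma^{1/n}$, and both terms in (18) are $O(\sigma^{-\gamma})$. Since $\mathbb E\zeta\le1/\pi=4e^{\mathcal D_*}$, the upper bound follows.

For the lower bound, use (5) with $\epsilon=\sigma^{1/n}$ and

$$
u=-\sum_{i=1}^n\kappa_{n+1-i}\,\epsilon^{i-n-1}\hat x_i .
$$

For a small constant $\iota>0$, let $X\in\mathbb R^{2n}$ collect the variables $\epsilon^{\alpha+i-j}x_i/\iota$ and $\epsilon^{\alpha+i-j}(x_i-\hat x_i)/\iota$. In the time $s=t/\epsilon$,

$$
dX=\big(A_cX+L\iota^{p-1}B_c[X_j]^p\big)ds+\varsigma\,G_c\,d\widetilde W,\qquad
\varsigma=\epsilon^{\ell+\alpha-1/2}/\iota .
$$

Here $\widetilde W$ is a standard planar Brownian motion, and $A_c,B_c,G_c$ do not depend on $\sigma$ or $\iota$. The matrix $A_c$ is block triangular with Hurwitz diagonal blocks.

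Let $U=X^TP_cX$, where $A_c^TP_c+P_cA_c=-I$. For $\iota$ small enough, $\mathcal LU\le-cU+M\varsigma^2$ on $\{U\le1\}$. The quadratic variation of $U$ grows at rate at most $M\varsigma^2U$. Hence, for a small fixed $\vartheta>0$,

$$
\mathcal Le^{\vartheta U/\varsigma^2}\le\frac{\vartheta}{\varsigma^2}e^{\vartheta U/\varsigma^2}\Big(-\frac c2U+M\varsigma^2\Big)\le M
$$

on this set. The last bound holds because the bracket is positive only when $U/\varsigma^2$ is bounded.

Let $T_1$ be the first time, on the scale $s$, at which $U=1$. If $\mathbb ET_1<\infty$, then (4) gives $e^{\vartheta/\varsigma^2}\le1+M\,\mathbb ET_1$. Since $\zeta\ge\epsilon T_1$ and $\varsigma^{-2}=\iota^2\sigma^{-\gamma}$, the lower bound follows. ∎

### B. Finite-Dimensional Controllers

A controller of the form (3) responds to the integral of $x_1$. It therefore faces a chain of $n+1$ integrators, and $p_j^{\rm fin}$ is the classical exponent for that longer chain. For the positive direction we use the following observer.

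*Fact 2* ([10, Sec. 3], applied to the homogeneous approximation of the injection constructed there): Let $\delta'>0$ and $v_i=i+\delta'$. There are continuous functions $J_0,\dots,J_n$, with $J_i(r^{v_0}s)=r^{v_{i+1}}J_i(s)$ for $r>0$, such that

$$
\dot e_i=e_{i+1}-J_i(e_0)\ \ (0\le i<n),\qquad \dot e_n=-J_n(e_0)
$$

is globally asymptotically stable. These functions are $C^1$, since $v_{i+1}>v_0$.

**Theorem 4.** *(i) If $p_j<p_j^{\rm fin}$ for all $j$, one controller (3) with locally Lipschitz coefficients stabilizes (1) for every $f\in\mathcal F(\mathbf p)$, $\sigma>0$ and $\rho\ge0$.*

*(ii) Let $f=\varphi(x_j)$, where $\varphi$ is locally Lipschitz and $\varphi(s)\ge Ls^p$ for $s\ge1$, with $L>0$ and $p>p_j^{\rm fin}$. Fix any controller (3) and $T>0$. For $x(0)=R\mathbf e_j$, the probability that $x$ escapes to infinity before $T$ tends to one as $R\to\infty$. If $\rho>0$, this probability is positive for every $x(0)$.*

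*Proof:* For (i), choose $\delta'$ so small that $p_jv_j<v_{n+1}$ for all $j$. Let $g_0$ be given by Lemma 4 for the weights $v_1,\dots,v_{n+1}$. With zero initial conditions, use

$$
\begin{aligned}
d\bar y&=-\bar y\,dt+dY,\\
\dot{\hat x}_0&=\hat x_1-\bar y+J_0(\bar y-\hat x_0),\\
\dot{\hat x}_i&=\hat x_{i+1}+J_i(\bar y-\hat x_0),\qquad 1\le i<n,\\
\dot{\hat x}_n&=u+J_n(\bar y-\hat x_0),\qquad u=g_0(\hat x_1,\dots,\hat x_n).
\end{aligned}
$$

Write $\bar y=x_0+\nu$, where $\dot x_0=-x_0+x_1$ and $d\nu=-\nu\,dt+\sigma\,dW_y$, both starting at zero. Every moment of $\nu$ is bounded in time.

The errors $e_i=x_i-\hat x_i$, $0\le i\le n$, obey the system of Fact 2 with three changes. The argument of each $J_i$ is $e_0+\nu$, the first equation gains the term $\nu$, and the last gains $f\,dt+\rho\,dW_x$. Give these two occurrences of $\nu$ the weights $v_0$ and $v_1$, and give $f$ the weight $v_{n+1}$. For large $m$, Lemma 3 provides $V_1(e)$ and $V_2(x)$ with

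$$
\begin{aligned}
\mathcal LV_1&\le-c\|e\|^{m+1}+M\big(1+|\nu|^{(m+1)/v_0}+|f|^{(m+1)/v_{n+1}}\big),\\
\mathcal LV_2&\le-c\|x\|^{m+1}+M\big(1+\|e\|^{m+1}+|f|^{(m+1)/v_{n+1}}\big).
\end{aligned}
$$

The terms in $f$ have lower order, as in (13). For large $\vartheta$, the function $\mathcal V=V_2+\vartheta V_1$ therefore satisfies

$$
\mathcal L\mathcal V\le-c\mathcal V+M\big(1+|\nu|^{(m+1)/v_0}\big).
$$

Stopping as in (15) and (16) gives global existence and bounded moments.

For (ii), we treat both claims together. Write $x(0)=x^0+R\mathbf e_j$. For the first claim, take $x^0=0$ and $K=0$, and let $R\to\infty$. For the second, take $R=0$ and let $K\to\infty$. Let $\mathbb P^K$ be the equivalent measure on $[0,1]$ under which $\widetilde W_x(t)=W_x(t)-Kt$ and $W_y$ are independent Brownian motions. Define

$$
d\tilde x=(A\tilde x+Bu)\,dt+\rho B\,d\widetilde W_x,\qquad \tilde x(0)=x^0 .
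$$

Let $\tau$ be the smallest of $1$, $\zeta$, and the first time at which $\tilde x$ or $\xi$ is at distance one from its initial value. Before $\tau$, the quantities $|\tilde x|,|a|,|b|,|u|$ are bounded by a constant $M_1\ge1$ independent of $R$ and $K$.

The difference $z=x-\tilde x$ starts at $R\mathbf e_j$ and satisfies $\dot z_n=\varphi(z_j+\tilde x_j)+\rho K$. Put $c_0=2^{-p}L$. For $z_j\ge2M_1$ we have $\varphi(z_j+\tilde x_j)\ge c_0z_j^p$. For all $z_j\ge0$ we have $\varphi(z_j+\tilde x_j)\ge c_0z_j^p-M_2$, with $M_2$ independent of $K$. For large $R$ or $K$, Lemma 5 therefore applies, with $b_0=0$ in the first case and $b_0=\rho K-M_2$ in the second. In both cases

$$
\tau\le\tau_*\to0,\qquad \int_0^\tau|x_1|\,dt\le M_1\tau_*+M\tau_*^{\varrho_1}\to0 .
$$

Thus the drift contributions to $\xi$ and $\tilde x$ on $[0,\tau)$ tend to zero uniformly. By Doob's inequality, the suprema of their martingale parts have second moments $O(\tau_*)$ under $\mathbb P^K$.

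With $\mathbb P^K$-probability tending to one, both $\xi$ and $\tilde x$ therefore stay within $\frac12$ of their initial values on $[0,\tau)$. On this event, once $\tau_*<\min\{1,T\}$, we must have $\tau=\zeta$. Since $\xi$ is bounded, it is $x$ that escapes. For $K=0$ this is the first claim. The second follows because $\mathbb P^K$ is equivalent to the original measure. ∎

## VI. Examples

The following examples apply the theorems directly. In both, $n=2$, so that

$$
(p_1^{\rm fin},p_2^{\rm fin})=\big(3,\tfrac32\big),\qquad (p_1^*,p_2^*)=\big(5,\tfrac53\big).
$$

### A. Example 1: Underwater Vehicle

The yaw model used in [8] has $f=-a[x_2]^2$, and its exponent exceeds $\frac53$. For the physical sign $a>0$ the term is dissipative, and our negative results do not apply. For $a<0$ and $\rho>0$, every causal controller has a finite lifetime. By Theorem 3, the logarithm of the best mean lifetime from rest is of order $\sigma^{-3/2}$. A design that only dominates the magnitude of the drag therefore cannot be globally stabilizing under white measurement noise.

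### B. Example 2: A Polynomial Spring

Consider $\ddot x=x^p+u$ with process noise and a noisy position measurement. The nonlinearity depends only on the measured variable, so an exact measurement would allow it to be cancelled. For any $\sigma>0$, the situation is instead as follows.

| $p$ | Conclusion | Reason |
|---|---|---|
| 2 | A finite-dimensional controller stabilizes the plant. | Theorem 4(i) |
| 4 | The bank stabilizes it, while every controller (3) allows escape from every initial state. | Theorems 1 and 4(ii) |
| 5 | No causal controller gives global existence with all moments bounded. | Theorem 2(ii) |
| 7 | Every causal controller has an almost surely finite lifetime. | Theorem 2(i) |

For $p=4$ one may take $\delta=0.1$, $\epsilon=\Delta=1$ and $\kappa=(2,1)^T$. Then $(w_1,w_2,w_3)=(0.6,1.6,2.6)$ and $4w_1<w_3$. Lemma 4 gives the stabilizing feedback

$$
u=-18\big[\hat x^o_2+2[\hat x^o_1]^{8/3}\big]^{13/8}.
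$$

## VII. Conclusions

For integrator chains with an additive input and matched uncertainty, white measurement noise creates two growth limits. Stabilization of the class with all moments bounded is possible exactly below the exponents $(2n+1)/(2j-1)$, and a bank of HGOs covers this entire range. Finite-dimensional controllers with locally bounded coefficients have the smaller critical exponents $(n+1)/j$. Between the two limits, a bank with unbounded gains stabilizes plants that no such controller can stabilize.

Two boundary questions remain open here. We have not decided the finite-dimensional problem at $p_j=(n+1)/j$. At $p_j=(2n+1)/(2j-1)$, we have ruled out bounded moments of all orders, but not global existence with finitely many bounded moments.

## References

[1] F. Esfandiari and H. K. Khalil, "Output feedback stabilization of fully linearizable systems," *Int. J. Control*, vol. 56, no. 5, pp. 1007–1037, 1992.

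[2] A. N. Atassi and H. K. Khalil, "A separation principle for the stabilization of a class of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 44, no. 9, pp. 1672–1687, 1999.

[3] L. K. Vasiljevic and H. K. Khalil, "Error bounds in differentiation of noisy signals by high-gain observers," *Syst. Control Lett.*, vol. 57, no. 10, pp. 856–862, 2008.

[4] J. H. Ahrens and H. K. Khalil, "High-gain observers in the presence of measurement noise: A switched-gain approach," *Automatica*, vol. 45, no. 4, pp. 936–943, 2009.

[5] R. Seeber and H. Haimovich, "Deterministically optimal robust exact differentiators of arbitrary order," arXiv:2609.15564, 2026.

[6] M. S. Chong, D. Nešić, R. Postoyan, and L. Kuhlmann, "Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework," *IEEE Trans. Autom. Control*, vol. 60, no. 9, pp. 2336–2349, 2015.

[7] E. Petri, R. Postoyan, D. Astolfi, D. Nešić, and V. Andrieu, "Hybrid multi-observer for improving estimation performance," arXiv:2303.06936, 2023.

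[8] K. Esfandiari and M. Shakarami, "Output feedback controllers based on a bank of high-gain observers: Robustness analysis against measurement noise," arXiv:1903.01738, 2019.

[9] F. Mazenc, L. Praly, and W. P. Dayawansa, "Global stabilization by output feedback: Examples and counterexamples," *Syst. Control Lett.*, vol. 23, pp. 119–125, 1994.

[10] V. Andrieu, L. Praly, and A. Astolfi, "Homogeneous approximation, recursive observer design, and output feedback," *SIAM J. Control Optim.*, vol. 47, no. 4, pp. 1814–1850, 2008.

[11] H. Deng and M. Krstić, "Output-feedback stochastic nonlinear stabilization," *IEEE Trans. Autom. Control*, vol. 44, no. 2, pp. 328–333, 1999.

[12] P.-L. Chow, R. Khasminskii, and R. Liptser, "Tracking of signal and its derivatives in Gaussian white noise," *Stochastic Process. Appl.*, vol. 69, pp. 259–273, 1997.

[13] L. Guo, "On critical stability of discrete-time adaptive nonlinear control," *IEEE Trans. Autom. Control*, vol. 42, no. 11, pp. 1488–1499, 1997.

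[14] J. Ding, Y. Peres, G. Ranade, and A. Zhai, "When multiplicative noise stymies control," *Ann. Appl. Probab.*, vol. 29, no. 4, pp. 1963–1992, 2019.

[15] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, no. 3, pp. 425–455, 1994.

[16] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, no. 3, pp. 454–466, 1990.

[17] L. Rosier, "Homogeneous Lyapunov function for homogeneous continuous vector field," *Syst. Control Lett.*, vol. 19, no. 6, pp. 467–473, 1992.

[18] J. B. Keller, "On solutions of $\Delta u=f(u)$," *Comm. Pure Appl. Math.*, vol. 10, pp. 503–510, 1957.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.
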